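# How long a horizon does a discount need to optimize the gain of ergodic MDPs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the ergodic MDPs with rewards in $[0,1]$, worst diameter at most $D$ and gain-gap at least $\Delta$, for $D$ large and $\Delta$ small. Boone showed that geometric discounting yields gain-optimal policies from a horizon of order $D/\Delta$. We determine how much is saved when the geometric weights are replaced by an arbitrary non-increasing sequence, the same for the whole class, and the first action of an optimal plan is played. The best horizon is $\Theta(D/\sqrt\Delta)$. If the gain-optimal policy is unique and $D$ is fixed, it is $\Delta^{-1/3}$ up to logarithmic factors. Both exponents are forced by MDPs with eight states.

## 1. Concepts and main result

A Markov decision process (MDP) has a finite state space $\mathcal X$, finite action sets, a kernel $p$ and mean rewards $r(x,a)\in[0,1]$. We write $Z_t=(X_t,A_t)$ for the state-action pair at time $t$, and $\mathrm{sp}(u):=\max u-\min u$. A *policy* $\pi$ is a deterministic stationary rule, with kernel $P^\pi$ and reward vector $r^\pi$. A *plan* $\sigma$ may depend on the whole history.

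All MDPs below are *ergodic*, meaning that every $P^\pi$ is irreducible. Each policy then has an invariant measure $\mu^\pi$, a constant gain $g^\pi$, and a bias $h^\pi$ with $g^\pi+h^\pi=r^\pi+P^\pi h^\pi$. Fix a gain-optimal policy $\pi^*$, with gain $g^*$ and bias $h^*$. The gaps
$$\Delta^*(x,a):=g^*+h^*(x)-r(x,a)-\langle p(x,a),h^*\rangle$$
are non-negative [12, Chapter 8], and $g^*-g^\pi=\sum_x\mu^\pi(x)\Delta^*(x,\pi(x))$. Following [3], the *gain-gap* and the *worst diameter* are
$$\Delta_g:=\inf\{g^*-g^\pi: g^\pi<g^*\},\qquad \overline D:=\max_\pi\max_{x,y}\mathbb E^\pi_x[\tau_y],$$
where $\tau_y$ is the hitting time of $y$. Mean return times are at most $\overline D+1$, so $\mu^\pi(x)\ge 1/(\overline D+1)$ and $|\mathcal X|\le\overline D+1$.

A *discount sequence* is a sequence $1=w_0\ge w_1\ge\dots\ge0$ whose *horizon* $T(w):=\sum_tw_t$ is finite. The optimal values $V_t(x):=\sup_\sigma\mathbb E_x^\sigma[\sum_{k\ge0}w_{t+k}r(Z_k)]$ satisfy
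$$V_t(x)=\max_a\{w_tr(x,a)+\langle p(x,a),V_{t+1}\rangle\}.\tag{1}$$
A policy is *$w$-optimal* if it attains this maximum at $t=0$ in every state. This notion covers:

- the $\beta$-discounted optimal policies, with $w_t=\beta^t$ and $T(w)=(1-\beta)^{-1}$;
- the rolling-horizon policies, with $w_t=\mathbf 1(t<T)$;
- the greedy policies of value iteration started from $0$, with any prescribed schedule of discount factors [8] or anchoring weights [10].

Increasing affine changes of the rewards affect neither $w$-optimality nor gain-optimality.

Let $\mathcal M(D,\Delta)$ be the class of MDPs with $\overline D\le D$ and $\Delta_g\ge\Delta$. Let $\mathcal M_1(D,\Delta)$ be the subclass with a unique gain-optimal policy. We call $w$ *safe* on a class if, in each of its MDPs, every $w$-optimal policy is gain-optimal.

Boone [3, Theorem 2] proved that geometric sequences with $T(w)>2D/\Delta$ are safe on $\mathcal M(D,\Delta)$. Other results on geometric discounting bound the loss of gain by $O(\mathrm{sp}(h^*)/T)$ [14], or bound the threshold in terms of the size of the data [1, 6, 7]. For anchored value iteration, Lee and Ryu [10] obtain a loss $O(1/k)$ after $k$ steps. Their matching lower bound concerns the Bellman error and uses at least $k+2$ states. General discounts are compared with the average reward in [9]. For deterministic control, Schwenkel et al. [13] observe that the shape of the discount can matter greatly, and ask when it guarantees exponential convergence. We are not aware of an earlier lower bound for all discount sequences on MDPs of bounded worst diameter. Our main result is such a bound.

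**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $w$ be any discount sequence, let $D\ge2000$, and set $\varepsilon:=\min\{1,D/T(w)\}$. Each of the classes*
$$\mathcal M(D,c\varepsilon^2)\qquad\text{and}\qquad\mathcal M_1(D,c\varepsilon^3)$$
*contains an MDP in which every $w$-optimal policy $\pi$ has $g^\pi\le g^*-c\varepsilon^2$. These MDPs can be chosen so that all policies are aperiodic.*

The proof is deferred to Section 3. Section 2 shows that both exponents are exact, which gives the following summary.

**Corollary 1.** *Let $D\ge2000$ and let $\Delta$ be smaller than a suitable absolute constant. The infimum of $T(w)$ over safe sequences is as follows.*

| Sequences | Class | Best horizon |
|---|---|---|
| geometric | $\mathcal M(D,\Delta)$ or $\mathcal M_1(D,\Delta)$ | $\Theta(D\Delta^{-1})$ |
| all | $\mathcal M(D,\Delta)$ | $\Theta(D\Delta^{-1/2})$ |
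| all | $\mathcal M_1(D,\Delta)$ | between $\Omega(D\Delta^{-1/3})$ and $O(D^{4/3}\Delta^{-1/3}\log^2(D/\Delta))$ |

The last two rows follow from Theorems 1, 2 and 3. The first follows from Boone's bound and the next example.

**Lemma 1.** *Let $L\ge1$ be an integer, let $\Gamma$ be geometric on $\{1,2,\dots\}$ with mean $L$, and let $0<s<1-\mathbb E[w_\Gamma]$. Some two-state MDP in $\mathcal M_1(4L,s/12)$ has no policy that is both $w$-optimal and gain-optimal.*

*Proof.* The state is a debt $b\in\{0,1\}$ and the action is a loan $\ell\in\{0,1\}$. The reward is $\ell(1-s)-2b$. With probability $1/L$, the debt is redrawn as a Bernoulli variable of mean $1/4+\ell/2$. Otherwise it is kept. Hence $\overline D\le4L$.

In stationarity, $\mathbb E[b]=1/4+\mathbb E[\ell]/2$. So both states have mass at least $1/4$, and $g^\pi=-1/2-s\mathbb E[\ell]$. Never borrowing is the only gain-optimal policy, and $\Delta_g\ge s/4$.

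For any plan, $\mathbb E[b_{t+1}]=(1-\frac1L)\mathbb E[b_t]+\frac1L(\frac14+\frac12\mathbb E[\ell_t])$. Up to a term that does not depend on the plan, its $w$-score is therefore
$$\sum\nolimits_t\mathbb E[\ell_t]\big((1-s)w_t-\mathbb E[w_{t+\Gamma}]\big).$$
The coefficient of $\mathbb E[\ell_0]$ is positive, so every $w$-optimal policy borrows. Mapping the rewards from $[-2,1]$ to $[0,1]$ divides the gain-gap by $3$. ∎

If $w_t=\beta^t$ has horizon $T$, then $1-\mathbb E[w_\Gamma]=L/(L+\beta T)$. Taking $L=\lfloor D/4\rfloor$ and $s=L/(L+T)$ gives the lower bound in the first row. For a general sequence, $\mathbb P(\Gamma\ge L)\ge1/e>1/3$, so
$$w_L\le\tfrac12\quad\Longrightarrow\quad\text{Lemma 1 applies with }s=\tfrac16.\tag{2}$$

## 2. Upper bounds for ergodic MDPs

The worst diameter enters through the stopping argument of [3], which is itself a variation on [2].

**Lemma 2.** *If $u\le P^\pi u+\epsilon$ for some policy $\pi$ and some $\epsilon\ge0$, then $\mathrm{sp}(u)\le\epsilon\overline D$.*

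*Proof.* Under $\pi$, the process $u(X_t)+\epsilon t$ is a submartingale with bounded increments. Stopping it at $\tau_y$ gives $u(x)\le u(y)+\epsilon\,\mathbb E^\pi_x[\tau_y]$. ∎

Apply this to $h^*$ with $\epsilon=1-g^*$, and to $-h^*$ with $\epsilon=g^*$. We get $H:=\mathrm{sp}(h^*)\le\overline D/2$.

In the proofs of this section, we subtract $g^*$ from all rewards, so that $g^*=0$. We also put $h:=h^*-\min h^*$, which takes values in $[0,H]$. For every discount sequence and every plan, summation by parts gives
$$\mathbb E^\sigma_x\Big[\sum_tw_tr(Z_t)\Big]=h(x)-\mathbb E_x^\sigma\Big[\sum_t\big(w_t\Delta^*(Z_t)+(w_t-w_{t+1})h(X_{t+1})\big)\Big].\tag{3}$$
Hence the optimal value and the value of $\pi^*$ both lie between $h-H$ and $h$.

### 2.1. The general case

Geometric discounting describes a planner that dies with probability $\eta$ at each step. We give it a second life. This is a discrete Erlang horizon, a device used for option pricing in [4]. For $\eta\in(0,1)$ and $\gamma:=1-\eta$, let
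$$v_t:=\mathbb P(\mathrm{Binomial}(t,\eta)\le1)=\gamma^t+t\eta\gamma^{t-1}.$$
Then $v_0=v_1=1$ and $T(v)=2/\eta$.

**Theorem 2.** *In every ergodic MDP, every $v$-optimal policy $\pi$ satisfies*
$$g^*-g^\pi\le\frac{12\,\mathrm{sp}(h^*)\overline D}{T(v)^2}\le\frac{6\overline D^2}{T(v)^2}.$$
*In particular, $v$ is safe on $\mathcal M(D,\Delta)$ when $T(v)>D\sqrt{6/\Delta}$. Moreover, the value $V_1$ associated with $v$ satisfies*
$$\mathrm{sp}(h^*-V_1)\le\tfrac32\eta^2\overline D^3.\tag{4}$$

*Proof.* Let $W$ be the optimal $\gamma$-discounted value. By (3), the vectors $V_0$, $V_1$ and $W$ all lie between $h-H$ and $h$. The weights satisfy
$$v_{t+1}=\gamma v_t+\eta\gamma^t,\qquad 2\gamma v_{t+1}=\gamma^2v_t+v_{t+2}.$$
An optimal value is a supremum of linear functions of the weights, so
$$V_1\le\gamma V_0+\eta W,\qquad2\gamma V_1\le\gamma^2V_0+V_2.$$
Put $d:=V_0-V_1$. The first inequality gives $d\ge\eta(V_0-W)\ge-\eta H$. Since $1-\gamma^2\le2\eta$, the second gives
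$$V_1-V_2\le\gamma^2d+\eta^2V_1\le d+3\eta^2H.$$
Because $v_0=v_1=1$, we have $V_0=r^\pi+P^\pi V_1$ and $V_1\ge r^\pi+P^\pi V_2$. Therefore
$$d\le P^\pi(V_1-V_2)\le P^\pi d+3\eta^2H,$$
and Lemma 2 yields $\mathrm{sp}(d)\le3\eta^2H\overline D$.

We conclude with Odoni's bounds [11]. We have $d=r^\pi+(P^\pi-I)V_1\ge r^{\pi^*}+(P^{\pi^*}-I)V_1$. Integrating against $\mu^\pi$ and $\mu^{\pi^*}$ gives $\min d\le g^\pi\le g^*\le\max d$, which proves the first claim.

The same inequalities give $\min d\le 0$, hence $d\le\mathrm{sp}(d)$. As $r^{\pi^*}=h-P^{\pi^*}h$, they also give $h-V_1\le P^{\pi^*}(h-V_1)+d$. A second use of Lemma 2 proves (4); see [16] for related error bounds. ∎

**Remark 1.** For the evaluation of a fixed policy, more lives give higher orders. Take $w_t=\mathbb P(\mathrm{Binomial}(t,\eta)<k)$, of horizon $T=k/\eta$. Then $\sum_tw_t(P^\pi)^t(r^\pi-g^\pi)=h^\pi-Q^kh^\pi$, where $Q:=\eta P^\pi(I-\gamma P^\pi)^{-1}$. Since $Qu=P^\pi Qu+\eta P^\pi(u-Qu)$, Lemma 2 gives $\mathrm{sp}(Q^kh^\pi)\le(k\overline D/T)^k\,\mathrm{sp}(h^\pi)$. The barrier $T^{-2}$ of Theorem 1 thus comes from the optimization over plans.

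### 2.2. The case of a unique gain-optimal policy

**Theorem 3.** *For all $D\ge1$ and $\Delta\in(0,\frac12]$, some discount sequence of horizon $O(D^{4/3}\Delta^{-1/3}\log^2(D/\Delta))$ is safe on $\mathcal M_1(D,\Delta)$.*

We put a very slightly discounted stretch in front of $v$. An optimal plan then deviates from $\pi^*$ only a few times during that stretch. With high probability, these deviations can be postponed without changing the state at its end, so deviating at time $0$ is never optimal. The reordering of transitions is in the spirit of the stack constructions of Diaconis and Fulton [5] and Wilson [15].

*Proof.* Set
$$\rho:=\frac{\Delta}{2D^2},\qquad\beta:=1-\rho,\qquad m:=\lceil(D/\Delta)^{1/3}\rceil,\qquad\eta:=\sqrt{\frac{m\Delta}{6D^3}}<1.$$
Let $R:=k\lceil2D\rceil$ and $K:=2mk(2R+1)$, where $k$ is the least positive integer for which
$$m\,(1+K(D+1))\,2^{-k}<\rho.\tag{5}$$
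Then $k=O(\log(D/\Delta))$. Define $w_t:=\beta^t$ for $t\le K$, and $w_{K+t}:=\beta^Kv_{t+1}$ for $t\ge0$. The horizon is at most $K+2/\eta$, which has the announced order.

Fix an MDP in $\mathcal M_1(D,\Delta)$. Call $(x,a)$ a *deviation* if $a\ne\pi^*(x)$. Changing $\pi^*$ by this single action gives a policy $\pi$ that loses $\mu^\pi(x)\Delta^*(x,a)\ge\Delta$. So every deviation has $\Delta^*(x,a)\ge\Delta$.

*Step 1: an optimal plan deviates rarely.* Let $f$ be the $\beta$-discounted value of $\pi^*$. By (3), $|f|\le H\le D/2$. Since $f-h=P^{\pi^*}(f-h)-\rho P^{\pi^*}f$, Lemma 2 gives $\mathrm{sp}(f-h)\le\rho HD\le\Delta/4$. Define
$$\Delta_\beta(x,a):=f(x)-r(x,a)-\beta\langle p(x,a),f\rangle.$$
This vanishes when $a=\pi^*(x)$. On a deviation it is at least $\Delta^*(x,a)-\mathrm{sp}(f-h)-\rho H\ge\Delta/2$.

Let $V$ be the vector denoted $V_1$ in (4), so that the value of $w$ at time $K$ is $\beta^KV$. Let $u:=f-V-\min(f-V)$. Then $0\le u\le\Delta/4+\frac32\eta^2D^3\le m\Delta/2$. By telescoping, solving (1) for $t<K$ amounts to minimizing the expectation of
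$$\mathcal C:=\sum_{t<K}\beta^t\Delta_\beta(Z_t)+\beta^Ku(X_K).$$

Suppose that some $w$-optimal policy deviates at $x$. Start from $x$, and let $\sigma$ be a deterministic Markov plan that begins with this deviation, attains the maximum in (1) at all times $t<K$, and follows $\pi^*$ afterwards. It minimizes the expected remaining cost from every time and state. That cost is at most $\beta^Km\Delta/2$, by comparison with $\pi^*$. Each deviation costs at least $\beta^K\Delta/2$, so the expected number of remaining deviations is always at most $m$. By Markov's inequality and the strong Markov property, the total number $n$ of deviations satisfies
$$\mathbb P(n\ge2mk)\le2^{-k}.\tag{6}$$

*Step 2: postponing the deviations.* Let $Y_0=x,Y_1,\dots$ be a Markov chain with kernel $P^{\pi^*}$, called the *tape*. We generate the trajectory of $\sigma$ with a pointer $j$, initially $0$. If the current state is $Y_j$ and $\sigma$ does not deviate, the next state is $Y_{j+1}$ and the pointer advances. All other transitions use the successive draws of a second, independent source of randomness.

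A *detour* is a maximal run of transitions of the second kind. It begins with a deviation and is a closed walk. It is almost surely finite, because $\sigma$ follows $\pi^*$ from time $K$ on. The trajectory is thus the tape with detours $\omega_1,\dots,\omega_q$ inserted at indices $0=j_1<\dots<j_q$, where $q\le n$. Put $j_0':=1$ and
$$j'_i:=\min\{j\ge\max(j_i,j'_{i-1}):Y_j=Y_{j_i}\}.$$
Form a second trajectory by inserting the same detours, in the same order, at the indices $j_1'\le\dots\le j_q'$.

This is the trajectory of a plan $\sigma'$. Indeed, suppose that it has reached index $j$ and performed $\omega_1,\dots,\omega_{i-1}$. These detours and $Y_0,\dots,Y_j$ determine whether $\omega_i$ exists with $j_i\le j$. If so, they also determine $j_i$ and the time at which $\sigma$ starts $\omega_i$. Hence $\sigma'$ can recognize whether $j=j_i'$, and can then reproduce the decisions of $\sigma$ until $\omega_i$ ends. Each of its transitions reads the next unread element of one of the two sources, so it has the correct conditional law.

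Every deviation occurs at least as late under $\sigma'$ as under $\sigma$, and the first occurs strictly later. The sum in $\mathcal C$ therefore decreases by at least $\rho\Delta/2$.

*Step 3: the two trajectories merge.* Set $j_{q+1}:=\infty$, and let $I$ be the least $i\ge1$ with $j_i'\le j_{i+1}$. By induction, $j_i'=j_i$ for $i>I$. So the trajectories coincide from the time $\Theta$ at which $\sigma'$ completes $\omega_I$.

Call a time interval a *search* if $\sigma'$ follows $\pi^*$ and avoids some state throughout it. For $i\le I$ we have $j'_{i-1}>j_i$, so the tape indices $j'_{i-1},\dots,j'_i-1$ give a search avoiding $Y_{j_i}$. Within $\omega_i$, each run of non-deviating steps also avoids $Y_{j_i}$. The times $1,\dots,\Theta-1$ therefore split into at most $n$ deviations and $2n$ searches.

Under $\pi^*$, from any initial state, $\mathbb P(\tau_y>R)\le2^{-k}$. By a union bound, a search of length more than $R$ begins in $\{1,\dots,K\}$ with probability at most $K(D+1)2^{-k}$. If there is no such search and $\Theta>K$, then $K\le n(2R+1)$, that is, $n\ge2mk$. With (5) and (6), this gives $\mathbb P(\Theta>K)<\rho/m$. Hence
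$$\mathbb E_x^{\sigma'}[\mathcal C]-\mathbb E_x^\sigma[\mathcal C]\le-\frac{\rho\Delta}2+\frac{m\Delta}2\,\mathbb P(\Theta>K)<0,$$
which contradicts the optimality of $\sigma$. ∎

## 3. Proof of Theorem 1

The main example is a rotation on four positions, combined with loans as in Lemma 1. At a time when the discount rate picks up, the loans pay a small bonus that depends on the position, so the planner wants to be in phase for it. A slow, nearly free move corrects one phase error. The others require a costly move whose outcome is random. The planner makes the costly move at once, to leave the slow move time to repair its outcome.

**Lemma 3.** *Let $w$ be a discount sequence with $w_N\le2/3$ for some $N\ge1$, and let $c_1:=10^{-9}$. Each of $\mathcal M(456,c_1N^{-2})$ and $\mathcal M_1(456,c_1N^{-3})$ contains an eight-state MDP, with rewards in $[\frac14,\frac34]$, in which every $w$-optimal policy has $g^*-g^\pi\ge c_1N^{-2}$.*

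*Proof.* Set
$$\delta:=\frac1{200N^2},\qquad\kappa:=\frac\delta{20},\qquad\theta:=\frac1{4N}.$$
Take $\nu:=0$ for the first class and $\nu:=\theta\kappa/4$ for the second.

Let $n$ be the first time $t$ such that $w_{t+1}<(1-(t+1)\delta)w_t$. It exists and $n<N$, since otherwise $1-w_N\le N^2\delta<1/3$. By minimality of $n$,
$$1-w_t\le tN\delta=\frac t{200N}\qquad(t\le n).\tag{7}$$

*Step 1: the MDP.* A state $(i,b)$ consists of a position $i\in\mathbb Z_4$ and a debt $b\in\{0,1\}$. An action $(z,\ell)$ consists of a move $z$ from the table below and a loan $\ell\in\{0,1\}$.

| Move $z$ | Law $Q_z(i)$ of the next position | Fee $\phi(z)$ |
|---|---|---|
| step | $i+1$ | $0$ |
| drift | $i+1$ with probability $1-\theta$, and $i+3$ with probability $\theta$ | $\nu$ |
| aim at $j\in\mathbb Z_4$ | $j$ with probability $\frac34$, and each other position with probability $\frac1{12}$ | $2\kappa$ |

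Independently of the next position, the next debt is Bernoulli with mean $1/4+\ell/2$. The reward is
$$\ell(1-s_i)-2b-\phi(z)\in[-3,1].$$
The interest rates $s=(s_i)$ will be chosen in the cube $\mathcal S:=[(n+\frac12)\delta,(n+1)\delta]^4$, whose side is $10\kappa$. We rescale the rewards at the end.

*Step 2: worst diameter and gains.* Fix a policy and a target $(j,b')$. Suppose that the current position is $j-d$, with $1\le d\le4$. An aim reaches the target with probability at least $1/48$. Any other move advances the position by one with probability at least $3/4$. By induction on $d$, the target is reached within $d$ steps with probability at least $\frac1{48}(\frac34)^{d-1}$. Thus $\overline D\le4\cdot48\cdot(\frac43)^3<456$.

In stationarity, $\mathbb E[b]=1/4+\mathbb E[\ell]/2$. Hence $g^*=-1/2$ and
$$g^*-g^\pi=\mathbb E_{\mu^\pi}[\ell s_i+\phi(z)].$$
Every state has mass at least $1/500$. So a policy that borrows or aims in some state loses at least $2\kappa/500$. If $\nu=0$, all other policies are gain-optimal. If $\nu>0$, the only gain-optimal policy always steps without borrowing, and $\Delta_g\ge\nu/500$. It remains to choose $s$ so that every $w$-optimal policy borrows or aims somewhere.

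*Step 3: the recursion.* The current debt affects only the current reward. We can therefore write $V_t(i,b)=U_t(i)-2bw_t-\frac12\sum_{k>t}w_k$, and (1) becomes
$$U_t(i)=\big(w_t(1-s_i)-w_{t+1}\big)^++C_t(i),\qquad C_t(i):=\max_z\{\langle Q_z(i),U_{t+1}\rangle-w_t\phi(z)\}.\tag{8}$$
By the definitions of $n$ and $\mathcal S$, the first term of $U_t(i)$ is zero for $t<n$ and positive for $t=n$. If $n=0$, every $w$-optimal policy borrows, whatever $s\in\mathcal S$ is. From now on, assume $n\ge1$.

*Step 4: prescribing the values at time $n$.* We have $C_t(i)\le\max U_{t+1}$. Aiming at a maximizer of $U_{t+1}$ then shows that
$$\mathrm{sp}(C_t)\le2\kappa w_t+\tfrac14\mathrm{sp}(U_{t+1}).$$
The first term in (8) has span at most $10\kappa w_t$. So the finite number $S:=\sup_{t\ge n}\mathrm{sp}(U_t)$ satisfies $S\le12\kappa w_n+S/4$. It follows that $S\le16\kappa w_n$ and $\mathrm{sp}(C_n)\le6\kappa w_n$, for every $s\in\mathcal S$.

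Let $(e_0,e_1,e_2,e_3):=(0,3\kappa,\kappa,3\kappa)$, and define
$$\Phi(s)_i:=(n+\tfrac12)\delta+\frac{C_n(i)-\min C_n+e_i}{w_n},$$
where $C_n$ is computed with the rates $s$. By (7), $w_n\ge3/4$, so the fraction lies in $[0,10\kappa]$ and $\Phi$ maps $\mathcal S$ into itself. Since $T(w)<\infty$, optimal values are Lipschitz in the rewards, so $\Phi$ is continuous. By Brouwer's theorem it has a fixed point, which we take as $s$. Substituting into (8) gives
$$U_n(i)=\lambda-e_i$$
for a constant $\lambda$.

*Step 5: the values before time $n$.* The *phase* of position $i$ at time $t$ is $i+n-t\in\mathbb Z_4$. A step preserves the phase, and a drift adds $2$ to it with probability $\theta$. Put $A_n:=\kappa$ and $B_n:=3\kappa$. For $t<n$, let
$$A_t:=(1-\theta)A_{t+1}+\nu w_t,\qquad E_t:=2\kappa w_t+\frac{A_{t+1}+2B_{t+1}}{12},\qquad B_t:=\min\{B_{t+1},E_t\}.$$
We have $A_t\ge(1-n\theta)\kappa\ge3\kappa/4$. Since $\nu\le\theta\kappa/4$,
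$$A_{t+1}-A_t=\theta A_{t+1}-\nu w_t\ge\frac\kappa{8N}.\tag{9}$$
In particular, $A_t<A_{t+1}\le\kappa\le E_t$.

We claim that for $t\le n$, the deficit $\lambda-U_t(i)$ is $0$ in phase $0$, $A_t$ in phase $2$, and $B_t$ in the odd phases. This holds at time $n$. Assume it at time $t+1$. The best aim is then at phase $0$, and its deficit, fee included, is $E_t$.

- In phase $0$, a step has deficit $0$, which is optimal.
- In phase $2$, a step, a drift and the best aim have deficits $A_{t+1}$, $A_t$ and $E_t$. The least is $A_t$.
- In an odd phase, they have deficits $B_{t+1}$, $B_{t+1}+\nu w_t$ and $E_t$. The least is $B_t$.

This proves the claim.

*Step 6: the first decision.* For $t<n$, let $G_t:=(24\kappa w_t+A_{t+1})/10$, so that $E_t=\frac56G_t+\frac16B_{t+1}$. By (7) and (9),
$$10(G_t-G_0)=A_{t+1}-A_1-24\kappa(1-w_t)\ge\frac{\kappa t}N\Big(\frac18-\frac{24}{200}\Big)\ge0.$$
Also, $G_0\le\frac52\kappa<B_n$. If $B_{t+1}>G_0$, then $E_t>G_0$, and so $B_t>G_0$. Backward induction gives $B_1>G_0$, which means that $E_0<B_1$. Thus every $w$-optimal policy aims in the states whose phase at time $0$ is odd.

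Finally, the map $r\mapsto(r+5)/8$ sends the rewards into $[\frac14,\frac34]$. The bounds of Step 2 become $2\kappa/4000\ge c_1N^{-2}$ and, when $\nu>0$, $\nu/4000\ge c_1N^{-3}$. ∎

The dependence on $D$ comes from slowing time down without losing ergodicity.

**Lemma 4.** *Let $M$ be ergodic with rewards in $[\frac14,\frac34]$, and let $L\ge1$ be an integer. There is an ergodic MDP $M^L$ with the same policies and gains as $M$, and with $\overline D(M^L)\le L(4\overline D(M)+5)$. For every discount sequence $w$, its $w$-optimal policies are the $\tilde w$-optimal policies of $M$, where*
$$\tilde w_k:=W_k/W_0,\qquad W_k:=w_{kL}+\dots+w_{kL+L-1}.$$

*Proof.* For $L=1$, take $M$. Otherwise, add the states $(y,b,j)$ for $y\in\mathcal X$, $b\in\{0,1\}$ and $1\le j<L$. Each has a single action, which pays $b$ and leads to $(y,b,j+1)$, where $(y,b,L)$ stands for $y$. An original pair $(x,a)$ still pays $r(x,a)$. It now leads to $(y,b,1)$, where $y\sim p(x,a)$ and $b\sim\mathrm{Bernoulli}(r(x,a))$ are independent.

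Each transition of $M$ thus becomes $L$ steps, each of expected reward $r(x,a)$. So the gains are unchanged. On $\mathcal X$, the values of $M^L$ at times $0,L,2L,\dots$ are those of $M$ with weights $(W_k)$, and the maximizing actions agree.

From any state, $\mathcal X$ is reached within $L$ steps. From $\mathcal X$, the next arrival at $y$ takes expected time at most $L(\overline D(M)+1)$. For either value of $b$, this arrival passes through all the states $(y,b,\cdot)$ with conditional probability at least $1/4$. Hence $\overline D(M^L)\le L+4L(\overline D(M)+1)$. ∎

*Proof of Theorem 1.* Let $T:=T(w)$ and $L:=\lfloor D/2000\rfloor\ge D/4000$. If $w_L\le1/2$, then (2) gives an MDP in $\mathcal M_1(4L,1/72)$ that serves for both classes.

Otherwise, $T\ge W_0\ge L/2$ and $T(\tilde w)\le2T/L$. The integer $N:=\lfloor3T/L\rfloor$ is at least $1$, and
$$\tilde w_N\le\frac{T(\tilde w)}{N+1}\le\frac23.$$
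Apply Lemma 3 to $\tilde w$, and then Lemma 4. The two resulting MDPs have worst diameter at most $1829L<D$. Since $1/N\ge\varepsilon/12000$, their gain-gaps and the losses of their $w$-optimal policies are as claimed, with $c:=c_1/12000^3$.

To make all policies aperiodic, let every action stay in place with a small probability $\xi>0$ and otherwise follow $p$ [12, Section 8.5.4]. Invariant measures and gains are unchanged. Mean hitting times are divided by $1-\xi$, so they remain below $D$ for small $\xi$. As $w$ is summable, $V_1$ is continuous in $\xi$. For small $\xi$, the actions that were strictly suboptimal in (1) at time $0$ remain so, and no new $w$-optimal policy appears. ∎

**Remark 2.** The MDPs of Theorem 1 depend on $w$, and they may be nearly periodic. The theorem makes no claim under a uniform bound on mixing times, or for methods that modify the kernel before planning.
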